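\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}
\newtheorem{cthm}{Theorem}
\numberwithin{cthm}{section}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\VAR{{\rm VAR}}
\def\Id{{\rm Id}}
\def\e{{\rm e}}
\def\eps{\varepsilon}
\def\ths{\theta_\star}
\def\tho{\theta^\circ}
\def\vt{\vartheta}
\def\tO{\tilde O}

\begin{document}
\pagestyle{headings}
\title{The Limits of Monte Carlo Maximum Likelihood in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether the accuracy of maximum likelihood can be reached in polynomial time in the two-parameter autologistic model with repulsive interaction, when the data are one realization of the model itself. In the tree uniqueness region Monte Carlo maximum likelihood reaches it in nearly linear time. Beyond this region it can be reached if and only if ${\rm NP}={\rm RP}$, even if the $N$ sites lie in $\Z^2$ and interact at bounded distance. If ${\rm NP}\neq{\rm RP}$, every polynomial-time estimator errs by order $N^{-1/2}$ on some graphs where maximum likelihood errs by order $N^{-1+\eps}$. Both exponents are best possible. Asymptotic efficiency is NP-hard also in locally asymptotically normal families. No cryptographic or average-case assumption is used.
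\end{abstract}

\section{Introduction}

In models with intractable norming constants one can either avoid the likelihood or approximate it. Coding and pseudo-likelihood estimators avoid it. They are cheap, and in great generality they are $\sqrt N$-consistent for one observation of a field on $N$ sites \cite{Besag}, \cite{Chatterjee}. Monte Carlo maximum likelihood (MCML) \cite{GT}, \cite{Geyer} aims at the greater accuracy of the maximum likelihood (ML) estimator. Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} prove limit theorems for adaptive MCML in a fixed model. They note that importance weights degenerate, propose a remedy, and test it on the two-parameter autologistic model. We ask whether any remedy can keep the accuracy of ML at polynomial cost as $N$ grows.

Known hardness results leave this open. Norming constants are hard to approximate beyond the tree uniqueness threshold \cite{Sly}, \cite{SlySun}, \cite{GSV16}, and on planar graphs at sufficiently extreme parameters \cite{GJM}. It is also hard to recover many parameters from sufficient statistics \cite{BGS}, \cite{Montanari}, or to evaluate likelihood gradients \cite{Pabbaraju}. But a statistician holds a whole configuration, which is an exact sample from the model, and wants only two numbers. Hardness in the presence of samples is known for other tasks, namely identity testing \cite{BBCSV} and learning to sample \cite{RV}. Computable estimators that are efficient, or nearly so, have been obtained under mixing or subcriticality assumptions \cite{GHG}, \cite{MBCB}.

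We settle the question for repulsive interactions, except on the critical curve. The positive half (Theorem \ref{th:easy}) follows from known mixing bounds. The main results are Theorems \ref{th:rate} and \ref{th:lan}. They concern the non-uniqueness region, use only graphs of bounded range in the plane, and assume only ${\rm NP}\ne{\rm RP}$. The first shows that polynomial-time estimators may be held to the rate $N^{-1/2}$ of the coding method while ML has rate $N^{-\alpha}$, for any $\alpha<1$. The second shows that, even when ML is asymptotically normal, they may miss by $x$ standard errors with probability of order $1/x$.

We borrow the two-phase gadget of \cite{Sly}, in the form given in \cite{Cai}, but need it only in constant size. The swapping argument in Lemma \ref{lem:ring} is of the kind introduced in \cite{vdB}. Pendant trees with nearly equal fields and different derivatives appear in \cite{GSV20}. Encoding NP problems in Ising ground states goes back to \cite{Barahona}. The idea of simulating only an easy phase is used in \cite{BBCSV}, and choosing between two formulas is the argument of \cite{Selman}.

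\section{MCML for the Autologistic Model}

Fix $\Delta\ge3$. Let $G$ be a graph with $N$ vertices, all of degree between $1$ and $\Delta$. The autologistic model on $\{0,1\}^{N}$ is
\[
\pi_\theta(y)=\frac{\exp[\theta^\top t(y)]}{c(\theta)},\qquad
t(y)=\Big(\sum_u y_u,\ \sum_{u\sim v}y_uy_v\Big),\qquad \theta=(\theta_0,\theta_1).
\]
The parameter lies in the interior of a fixed closed disc $\Theta\subset\{\theta_1<0\}$. We observe one $Y\sim\pi_\theta$, and $\ths$ denotes the maximizer over $\Theta$ of the concave function $\ell(\theta)=\theta^\top t(Y)-\log c(\theta)$. The Fisher information is $I(\theta)=\VAR_\theta\,t(Y)$. A \emph{polynomial-time estimator} $\tilde\theta$ is a randomized algorithm with input $(G,Y)$ and running time $N^{O(1)}$. This covers every MCML scheme with a polynomial budget, whatever its instrumental densities and adaptation rule.

Put $\lambda=\e^{\theta_0}$ and $\beta=\e^{\theta_1}$. Let $x_d>0$ solve $x=\lambda[(1+\beta x)/(1+x)]^d$, and let
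\[
\kappa(\theta)=\max_{1\le d<\Delta}\frac{d(1-\beta)x_d}{(1+x_d)(1+\beta x_d)}.
\]
The \emph{uniqueness region} is $\{\kappa<1\}$. If $\kappa>1$, the Gibbs measure is not unique on some regular tree of degree between $3$ and $\Delta$. For example, this happens if $\Delta=4$, $\theta_0=-2\theta_1$ and $\theta_1<-\log4$.

Below, $c$ and $C$ are positive constants independent of $N$, and $\tO$ hides powers of $\log N$. The symbol $\preceq$ is the order of symmetric matrices, and $e_0,e_1$ are the coordinate vectors. Arithmetic is done with polynomially many digits, so its rounding errors are negligible.

\subsection{The coding estimator}

We first record a standard fact about the method of \cite{Besag}.

\begin{proposition}\label{prop:coding}
Uniformly in $G$ and $\theta\in\Theta$, we have $I(\theta)\succeq cN\,\Id$, and some estimator $\psi$ computable in linear time satisfies $\psi-\theta=O_{\rm p}(N^{-1/2})$.
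\end{proposition}
\begin{proof}
Choose greedily at least $cN$ vertices at mutual distance at least $4$. Their closed neighbourhoods are independent given the rest of $Y$, and every pattern on a neighbourhood has conditional probability at least $c$. So, with probability tending to one and in expectation, order $N$ chosen vertices have exactly $k$ neighbours equal to $1$, for both $k=0$ and $k=1$. Given all other vertices, the chosen ones are independent with log-odds $\theta_0+k\theta_1$. The two empirical log-odds yield $\psi$. The conditional covariance of $t$ gives the bound on $I$. \qed
\end{proof}

\subsection{Efficiency in the uniqueness region}

Let $Y_1,\dots,Y_m$ be the final states of independent runs of the random scan Gibbs sampler for $\pi_\psi$, each of $CN\log(mN)$ steps. Let $\hat\theta_m$ maximize
\[
\ell_m(\theta)=\theta^\top t(Y)-\log\frac1m\sum_{j=1}^m\exp[(\theta-\psi)^\top t(Y_j)].
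\]

\begin{theorem}\label{th:easy}
Let $\kappa(\theta)<1$ and let $C$ be large enough. Along every sequence of graphs with $N\to\infty$, and for $m\to\infty$ arbitrarily slowly, $I(\theta)^{1/2}(\hat\theta_m-\ths)\to0$ in probability.
\end{theorem}
\begin{proof}
One update changes $t$ by $O(1)$. The spectral gap in Theorem \ref{CLV} therefore gives $I\preceq CN\,\Id$ near $\theta$. With Proposition \ref{prop:coding} this shows that $\ths$ and $\psi$ are within $O_{\rm p}(N^{-1/2})$ of $\theta$. Condition on data for which both are within $MN^{-1/2}$. By Theorem \ref{CLV} we may treat the $Y_j$ as exact samples.

For fixed $u$, the weight $\pi_{\ths+u/\sqrt N}/\pi_\psi$ has second moment at most $\exp[C(M+|u|)^2]$. Hence $\ell_m-\ell-\log c(\psi)\to0$ in probability at $\ths+u/\sqrt N$. The concave functions $u\mapsto\ell(\ths+u/\sqrt N)-\ell(\ths)$ lie between $-C|u|^2$ and $-c|u|^2$ on bounded sets. Every subsequence thus has a further subsequence converging to a function with unique maximum at $0$. Pointwise convergence of concave functions is locally uniform, so $\sqrt N(\hat\theta_m-\ths)\to0$ in probability. \qed
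\end{proof}

\section{Programming the Likelihood}

Call $G$ \emph{spatial of range $R$} if its vertices are distinct points of $\Z^2$ and its edges have length at most $R$. Edges may cross. In the rest of the paper we make the following assumption.

\begin{ass}\label{as:nonu}
The point $\tho$ is rational, interior to $\Theta$, and $\kappa(\tho)>1$.
\end{ass}

Such points are dense in $\Theta\cap\{\kappa>1\}$. We show that near $\tho$ a spatial graph can imitate a statistical model whose sample space is described by a Boolean circuit. Some auxiliary variables below depend on independent fair coins, which we append to the configuration $y$.

\subsection{A symmetric gadget}

Take $q_-<q_+$ from Theorem \ref{Gadget} at $\tho$. A \emph{pair} is an ordered pair $(u,u')$ of vertices. Under the law $Q_+$ its two values are independent, with means $q_+$ and $q_-$. Under $Q_-$ the means are exchanged. Put
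\[
\rho=\frac{[1-(1-\beta)q_+^2][1-(1-\beta)q_-^2]}{[1-(1-\beta)q_+q_-]^2}.
\]
The denominator exceeds the numerator by $(1-\beta)(q_+-q_-)^2$, so $\rho<1$.

\begin{lemma}\label{lem:gadget}
For all $k$ and $\delta>0$ there are a closed disc $U\subset\Theta$ centred at $\tho$, a graph of maximum degree at most $\Delta$ with $k$ disjoint pairs of vertices of degree less than $\Delta$, and a function $\sigma\in\{+,-\}$ of its configuration, with these properties. An involutive automorphism, the \emph{mirror}, exchanges the vertices of each pair and reverses $\sigma$. For $\theta\in U$, the values $\xi=(\xi_1,\dots,\xi_k)$ of the pairs satisfy
\[
\Pr_\theta(\sigma,\xi)\propto[1+\zeta_\theta(\sigma,\xi)]\,Q_\sigma^{\otimes k}(\xi),\qquad 0\le\zeta_\theta\le\delta .
\]
\end{lemma}
\begin{proof}
Take two copies of the graph in Theorem \ref{Gadget}, with $k+k'$ terminals of each sign. Join $k'$ terminals of each sign to their copies. The other $k$ positive terminals and their copies form the pairs. If the two phases differ, let $\sigma$ be the first of them. Otherwise let $\sigma$ be a coin. The mirror exchanges the copies and turns the coin over.

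Under the product laws of Theorem \ref{Gadget}, the added edges give equal phases $\rho^{k'}$ times the weight of unequal phases. Take $k'$ large and the error in that theorem small. Then $\Pr_{\tho}(\sigma,\xi)/Q_\sigma^{\otimes k}(\xi)$ is as close to constant as we wish. By continuity this persists on a disc $U$. Divide the ratio by its minimum. \qed
\end{proof}

We call $\sigma$ the \emph{spin} of the gadget. A \emph{crossed link} between pairs $(u,u')$ and $(v,v')$ consists of the edges $uv'$ and $u'v$. A \emph{straight link} consists of $uv$ and $u'v'$. Under $Q_\sigma\otimes Q_{\sigma'}$, the expected weight of a crossed link is proportional to $1$ if $\sigma=\sigma'$ and to $\rho$ otherwise. For a straight link the two values are exchanged.

\subsection{Rings}

The gadget has constant error. We now reduce the error to a power of $N$ at polylogarithmic cost in size.

Let $4\le T\le W$, with $W$ a multiple of $10$, and put $L=TW$. A \emph{ring} has a gadget with $4k+1$ pairs at every site of the cylindrical grid $\Z_L\times\{1,\dots,W\}$. Neighbouring gadgets are joined by $k$ crossed links, using a fixed set of $k$ pairs for each of the four directions. The spare pairs at the $T$ sites $(iW,W/2)$ are the \emph{ports}.

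Consider the connected sets of sites that have constant spin and diameter at least $W/2$ in the maximum metric. If such sets exist and all have the same spin, this spin is the \emph{phase} $\tau$ of the ring. Otherwise $\tau$ is a coin.

\begin{lemma}\label{lem:ring}
For every $\eta>0$ we can choose $k$, the gadget and $U$ so that the following holds for all large $W$ and all $\theta\in U$.
\begin{enumerate}
\item[(a)] The phase is uniform. Given $\tau$, all ports have the same law $P_\tau$. The law $P_-$ is the mirror image of $P_+$, and $\|P_+-Q_+\|_{\rm TV}\le\eta$.
\item[(b)] Given $\tau$, the joint law of the ports is within $4T^2W^2\e^{-W}$ of $P_\tau^{\otimes T}$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta$ be small. Choose $k$ with $4\rho^k<\delta$ at $\tho$, apply Lemma \ref{lem:gadget} with $4k+1$ pairs, and shrink $U$ to keep this inequality. Given the spins and pairs, \emph{flag} each site $x$ independently with probability $\zeta_x/(1+\zeta_x)$, where $\zeta_x=\zeta_\theta(\sigma_x,\xi_x)$. The joint weight of spins, pairs and flags is
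\begin{equation}\label{weight}
\prod_{x\text{ flagged}}\zeta_x\ \prod_xQ_{\sigma_x}^{\otimes(4k+1)}(\xi_x)\prod_{uv\text{ in a link}}\beta^{y_uy_v}.
\end{equation}
A grid edge is \emph{broken} if its two spins differ. A site is \emph{defective} if it is flagged or incident to a broken edge.

Step 1: Defects are rare. For a set $S$ of sites with edge boundary $\partial S$,
\begin{equation}\label{peierls}
\Pr(\text{all of }\partial S\text{ is broken})\le\delta^{|\partial S|}.
\end{equation}
Indeed, sum out the flags and replace $1+\zeta_x$ by $1$ at the endpoints of $\partial S$. This lowers each weight by a factor of at most $4^{|\partial S|}$. The pairs used by $\partial S$ can now be summed out, and each broken edge of $\partial S$ contributes a relative factor $\rho^k$. Applying the mirror on $S$ repairs these edges and preserves all remaining factors. This proves \eqref{peierls}.

The broken edges form a disjoint union of minimal cuts, and any union of disjoint cuts is a cut. Minimal cuts are simple cycles of the planar dual, and at most $C^n$ of length $n$ contain a given edge. (A cycle through both boundary faces requires an extra choice among $L$ positions, but then $n\ge2W$ and $L\le n^2$.) Given an edge set $E$, sum \eqref{peierls} over families of disjoint minimal cuts that cover $E$, each of them meeting $E$. We get
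\[
\Pr(\text{all of $E$ is broken})\le\delta^{|E|/2}\Big(1+\sum_{n\ge1}C^n\delta^{n/2}\Big)^{|E|}\le(2\sqrt\delta)^{|E|}.
\]
It follows that all sites of a given set $S$ are defective with probability at most $\delta_1^{|S|}$, where $\delta_1=\delta+4(2\sqrt\delta)^{1/2}$.

Step 2: Two copies. Take two independent copies of \eqref{weight}. A site is \emph{bad} if it is defective in either copy, and \emph{good} otherwise. Let $\mathcal E$ be the event that there is no self-avoiding path of $W/10$ bad sites, diagonal steps being allowed. For small $\delta$,
\[
\Pr(\mathcal E^c)\le LW(16\delta_1)^{W/10}\le TW^2\e^{-W}.
\]
Divide the cylinder into columns of width $W/10$, and also into rows of height $W/10$. On $\mathcal E$, planar duality gives a good path from top to bottom in each column and a good circuit around the cylinder in each row. These form a connected net that meets every connected set of diameter at least $W/2$. In each copy the spin is constant on the net, so it equals the phase. Likewise each port is surrounded by a good circuit at distance between $3W/10$ and $4W/10$. This circuit meets the net and encloses no other port.

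Step 3: Swapping. Fix a port. Suppose that $\mathcal E$ holds and both phases are $+$. Take the first such circuit around the port, in a fixed ordering. Exchange between the two copies the spins, flags and pairs strictly inside it, together with those pairs on it that are linked to the inside. Sites of the circuit are unflagged and have spin $+$ in both copies, so their factors in \eqref{weight} split over pairs. The exchange therefore preserves the product of the two weights. It also preserves the set of bad sites and the phases. Thus it is a measure-preserving involution that exchanges the chosen port and no other.

By mirror symmetry each phase is uniform. Hence, given $\tau=+$, the joint law of the chosen port and the remaining ports is within $4\Pr(\mathcal E^c)$ of the product of their laws. Applying this to the ports in turn gives (b).

Step 4: Marginals. Rotation and mirror symmetry give all of (a) except the last bound. On $\mathcal E$, if the spin of a port site differs from $\tau$, then a contractible dual cycle of broken edges surrounds that site. By \eqref{peierls} this has probability $O(\delta)$. Given all spins and flags, the port at an unflagged site $x$ has law exactly $Q_{\sigma_x}$. So $\|P_+-Q_+\|_{\rm TV}=O(\delta+\Pr(\mathcal E^c))$. \qed
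\end{proof}

Let $p_\pm(\theta)$ be the mean of the first vertex of a port under $P_\pm$. By symmetry, the expected weight of a crossed link under $P_\tau\otimes P_{\tau'}$ is proportional to $\e^{J\tau\tau'}$ for some $J=J(\theta)$. That of a straight link is proportional to $\e^{-J\tau\tau'}$. Fix $\eta$ so small that $J$, $p_+-p_-$ and all four probabilities of $P_+$ are at least $c$ on $U$.

From now on
\[
B=\lceil C_1\log N\rceil,\qquad T=4C_2B,\qquad W=10C_3T,
\]
with large integers $C_1,C_2,C_3$. A ring has $O(\log^3N)$ vertices. Every atom of $P_\tau^{\otimes T}$ is at least $c^T$, so for large $C_3$ Lemma \ref{lem:ring} gives
\begin{equation}\label{product}
\Pr_\theta(\tau,\text{ports}=\xi)=\tfrac12P_\tau^{\otimes T}(\xi)\,[1+O(N^{-20})].
\end{equation}

A ring has treewidth $O(\log N)$, so the transfer matrix method samples it in polynomial time. By rejection we can also sample it given its phase and ports, because \eqref{product} is at least $N^{-O(1)}$. By averaging samples we can compute $p_\pm(\theta)$ to accuracy $N^{-3}$, with probability tending to one. Finally, the law of a ring given $\tau$ is an exponential family with a statistic of size $\tO(1)$. The first two derivatives of $p_\pm$ are therefore $\tO(1)$.

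\subsection{Pendant trees}

Joining the root of a tree to a vertex $u$, and summing over the tree, produces a factor proportional to $\mu^{y_u}$, where $\mu=\mu(\theta)\in(\beta,1)$. If $u$ is the first vertex of a port with law $P_\tau$, the odds of $\tau=+$ are multiplied by $\e^h$, where
\[
h(\theta)=\Phi(p_+,p_-,\mu)=\log\frac{A_+}{A_-},\qquad A_\pm=1+p_\pm(\mu-1).
\]
At the second vertex the same tree gives $\e^{-h}$. Note that $|h|\le|\theta_1|$. For a fixed tree, the first two derivatives of $h$ are $\tO(1)$.

\begin{lemma}\label{lem:trees}
There are seven trees, independent of $N$ and with degrees at most $3$ after attachment, whose functions $h_1,\dots,h_7$ have the following property. For each $\vt\in U$ they have linear combinations $\varphi_0,\varphi_1,\chi$ with coefficients $O(1)$ such that
\[
\varphi_j(\vt)=0,\qquad\nabla\varphi_j(\vt)=e_j,\qquad\chi(\vt)=1.
\]
The coefficients can be computed to accuracy $O(N^{-3})$ in randomized polynomial time.
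\end{lemma}
\begin{proof}
Associate with a tree the vector
\[
V=(\Phi,\ \partial_{p_+}\Phi,\ \partial_{p_-}\Phi,\ \partial_\mu\Phi\,\nabla\mu)\in\mathbb R^5,
\]
evaluated at $\vt$. By the chain rule, a combination of trees with $V=(0,0,0,e_j)$ gives $\varphi_j$, whatever the values of $\nabla p_\pm$. We exhibit five combinations whose determinant is bounded away from zero. All estimates are uniform, since $(\vt,p_+,p_-)$ stays in a compact set on which $0<p_-<p_+<1$.

For the path with $l$ vertices, rooted at an end, we have $\mu_0=1$ and
\[
\mu_{l+1}=\frac{1+\beta\lambda\mu_l}{1+\lambda\mu_l}.
\]
Thus $\mu_1<\mu_3<\mu_2<1$. The first three coordinates of $V$ for $l=1,2,3$ form a nonsingular matrix. Otherwise a nontrivial combination of $\Phi,\partial_{p_+}\Phi,\partial_{p_-}\Phi$ would vanish at $\mu=\mu_1,\mu_2,\mu_3,1$, and its $\mu$-derivative would have three zeros. But the $\mu$-derivatives of these functions are
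\[
\frac{p_+-p_-}{A_+A_-},\qquad\frac1{A_+^2},\qquad-\frac1{A_-^2}.
\]
After multiplication by $A_+^2$, their combination is a nonzero polynomial of degree at most two in the strictly monotone function $A_+/A_-$. This is a contradiction.

Next write $\mu_l=a_l/b_l$, where
\[
\begin{pmatrix}a_l\\b_l\end{pmatrix}=\begin{pmatrix}\beta\lambda&1\\\lambda&1\end{pmatrix}^l\begin{pmatrix}1\\1\end{pmatrix},
\qquad\text{so that}\qquad
\mu_{l+1}-\mu_l=\frac{[\lambda(\beta-1)]^{l+1}}{b_lb_{l+1}}.
\]
The matrix has eigenvalues $\Lambda>0$ and $-\gamma\Lambda$, where $0<\gamma<1$ and
\[
\frac{\gamma}{(1-\gamma)^2}=\omega:=\frac{\lambda(1-\beta)}{(1+\beta\lambda)^2}.
\]
The functions $a_l/\Lambda^l$ and $b_l/\Lambda^l$ converge in $C^1$ to positive limits. Hence $\nabla\mu_l=O(1)$ and $\nabla\log|\mu_{l+1}-\mu_l|=l\,\nabla\log\gamma+O(1)$. For paths this gives
\begin{equation}\label{diffV}
\frac{V_{l+1}-V_l}{\mu_{l+1}-\mu_l}=\big(0,0,0,\ l\,\partial_\mu\Phi\,\nabla\log\gamma\big)+O(1),\qquad\partial_\mu\Phi\ge c.
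\end{equation}
The same holds for combs, that is, paths with a leaf added at each vertex. For them $\lambda$ is replaced by $\lambda'=\lambda(1+\beta\lambda)/(1+\lambda)$, and $\gamma,\omega$ by the corresponding $\gamma',\omega'$. From
\[
\nabla\log\omega=\frac{1-\beta\lambda}{1+\beta\lambda}\,\nabla\log(\beta\lambda)-\frac{e_1}{1-\beta}
\]
and its analogue with $\lambda'$ we obtain
\[
\det(\nabla\log\omega,\nabla\log\omega')=\frac{\beta\lambda^2}{(1+\lambda)(1+\beta\lambda)}>0.
\]
So $\nabla\log\gamma$ and $\nabla\log\gamma'$ are linearly independent. The three short paths and the two vectors of type \eqref{diffV} have determinant at least $cl^2-Cl$ in absolute value. Fix a large $l$.

Finally, take $\chi=h_1/h_1(\vt)$, where $h_1\le-c$ belongs to a single leaf. All coefficients are explicit smooth functions of $\vt$ and $p_\pm(\vt)$. \qed
\end{proof}

A \emph{field of size $M$} is a combination of $h_1,\dots,h_7$ with integer coefficients of absolute value at most $M$. Let $0\le k\le K$ and $1\le K\le N$. Rounding the coefficients of $\pm K\varphi_j-k\chi$, with errors at most $1$, gives a field $F$ of size $O(K)$ such that
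\begin{equation}\label{field}
F=\pm K\varphi_j-k\chi+O(1),\qquad
\nabla F(\theta)=\pm Ke_j+\tO(K|\theta-\vt|+k+1).
\end{equation}

\subsection{Circuits}

Consider a Boolean circuit with $n$ inputs and gates in total. Let $\mathcal S$ be the set of its accepted inputs, and suppose that $1\le|\mathcal S|\le N$. Mark at most $\log N$ input bits $b_i$, and assign to each a field $F_i$ of size $M$. Suppose that $n\le M$ and $Mn^2\log^4N\le N$. Define a law on $\mathcal S$ by
\[
\nu_\theta(s)\propto\exp F^s(\theta),\qquad F^s=\sum_ib_i(s)F_i .
\]

\begin{proposition}\label{prop:circuit}
There are a constant $R$ and a disc $U$ centred at $\tho$ with the following property. For large $N$, from the circuit and the coefficients of the fields one can construct in polynomial time a spatial graph of range $R$ and degree at most $\Delta$. It has $N'=O(Mn^2\log^3N)$ vertices and lies in a strip of width $O(n\log^2N)$. There are disjoint events $E_s$, $s\in\mathcal S$, such that for $\theta\in U$:
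\begin{enumerate}
\item[(a)] $\Pr_\theta(E_s)=\nu_\theta(s)[1+O(N^{-10})]$;
\item[(b)] $\VAR_\theta(t\mid E_s)=\tO(N')$;
\item[(c)] given $s$ and $\theta$, one can sample $\Pr_\theta(\cdot\mid E_s)$ in polynomial time, with error $O(N^{-10})$ in total variation;
\item[(d)] $I(\theta)=\VAR_{s\sim\nu_\theta}\nabla F^s(\theta)+\tO(N')$.
\end{enumerate}
\end{proposition}
\begin{proof}
Step 1: Constraints. Introduce a binary variable for each input and each gate. The conditions $z=x\wedge y$, $z=\neg x$ and $z=1$ (for the output) have penalties
\[
xy-2xz-2yz+3z,\qquad(x+z-1)^2,\qquad1-z.
\]
Each penalty is $0$ if its condition holds and at least $1$ otherwise. Add a reference sign $\tau_0$ and substitute $x=(1+\tau_0\tau_x)/2$. Four times a penalty becomes a constant minus a sum of terms $a\tau\tau'$, with bounded integers $a$. It involves at most four signs.

Represent each of the $n+1$ signs by a horizontal path of nodes in one of the rows $1,\dots,n+1$ of $\Z^2$. Divide the columns into $M$ consecutive \emph{periods}, each with one column per penalty. In that column, run a vertical path from each sign involved down to row $0$, and impose the penalty on the ends of these paths. Require adjacent nodes of all paths to be equal. In each period also require one node of the reference row to be $+$. The assignments that violate no constraint correspond bijectively to $s\in\mathcal S$.

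Step 2: The graph. Replace each node by a ring. Realize a term $a\tau\tau'$ by $B|a|$ links, crossed if $a>0$ and straight if $a<0$. Realize an equality by $B$ crossed links. Realize a requirement $\tau=+$ by $B$ leaves at second vertices of ports.

If $h_l$ has coefficient $a$ in $F_i$, then in period $k$ attach
\begin{equation}\label{spread}
\lfloor ka/M\rfloor-\lfloor(k-1)a/M\rfloor\in\{-1,0,1\}
\end{equation}
copies of tree $l$ to a node in the row of $b_i$. The value $-1$ means attachment at the second vertex of a port. Every port is used at most once. Let $E_s$ be the event that the phases form the assignment corresponding to $s$.

To embed the graph, blow each point of $\Z^2$ up to a square of side $L/4$. Lay the middle row of each ring along the perimeter of its square, starting at a corner. Lay row $W/2+i$ along the concentric square dilated by $1+i/L$. Ports of rings in the same or adjacent squares then coincide along a common side. Boundedly many rings touch a side, and they need $O(B)$ ports in all. For large $C_2$ we can therefore give every link and every tree its own position. Edges now have bounded length, and each unit square holds boundedly many vertices. After a constant dilation we can move the vertices to distinct nearby lattice points.

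Step 3: Proof of (a). Multiply \eqref{product} over the rings and sum over ports and trees. Up to normalization and a factor $1+O(N^{-19})$, an assignment of phases has probability $\exp(H-D)$. Here $H$ is the sum of the signed fields \eqref{spread} at nodes of phase $+$. The term $D$ is $0$ if no constraint is violated, and at least $cBv$ if $v$ constraints are violated. On $E_s$ we have $H=F^s$.

Let $v\ge1$. Count an equality between two periods as part of the left one. The periods without violations form at most $v+1$ runs, and each run encodes a single $s\in\mathcal S$. By \eqref{spread}, a run of length $l$ contributes $lF^s/M+O(\log N)$ to $H$. Every other period contributes $O(\log N)$, and also $F^s/M=O(\log N)$. Therefore
\[
H\le\max_{s\in\mathcal S}F^s+Cv\log N,
\]
where $C$ does not depend on $C_1$.

There are at most $N^v$ choices of the violated constraints. Given these, the assignment is determined by one value of each sign. If $v<M$, some period has no violation, which leaves at most $|\mathcal S|$ choices. If $v\ge M$, there are at most $2^{n+1}\le N^v$ choices. So the assignments with violations have total weight at most
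\[
\max_s\e^{F^s}\sum_{v\ge1}\big(N^{2+C}\e^{-cB}\big)^v.
\]
For large $C_1$ this proves (a).

Step 4: Proof of (b) and (c). Fix the phases. Independently for each link, each tree and each unused port, draw the variables involved from the laws $P_\tau$ tilted by the weight of that link or tree. Then fill in each ring given its phase and ports. This takes polynomial time. By \eqref{product}, the result has density $1+O(N^{-19})$ with respect to $\Pr_\theta(\cdot\mid E_s)$, which proves (c). Under this sampling law, $t$ is a sum of contributions of size $\tO(1)$, one per ring. Contributions of rings that are not linked are independent. Each ring is linked to boundedly many others, and $t=O(N)$, so (b) follows.

Step 5: Proof of (d). The function
\[
g=\log\frac{\Pr_\theta(E_s)}{\Pr_\theta(E_{s'})}-F^s+F^{s'}
\]
is $O(N^{-10})$ and has Hessian $O(N^2)$. Taylor's formula with step $N^{-6}$ gives $\nabla g=O(N^{-4})$ on a smaller disc, which we rename $U$. Thus
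\[
\Ex_\theta(t\mid E_s)-\Ex_\theta(t\mid E_{s'})=\nabla F^s-\nabla F^{s'}+O(N^{-4}).
\]
Now use (a), (b) and the decomposition of variance. \qed
\end{proof}

\section{Lower Bounds for Polynomial-Time Estimators}

\begin{ass}\label{as:np}
${\rm NP}\neq{\rm RP}$.
\end{ass}

This assumption cannot be weakened. If ${\rm NP}={\rm RP}$, then $c(\theta)$ can be approximated to any inverse polynomial relative error in randomized polynomial time \cite{JVV}. By Proposition \ref{prop:coding}, $\ell$ is strongly concave, so a grid search then finds $\ths$ to within $N^{-2}$ on every graph.

The two proofs below have a common frame. A \emph{choice problem} is a pair of Boolean formulas $\phi_0,\phi_1$ in the same variables, of size at most $n$. One of them has exactly one satisfying assignment and the other has none. Suppose that a randomized polynomial-time algorithm names the satisfiable formula with probability at least $0.51$, for all large $n$. By majority voting, and by fixing variables one at a time, it finds the solution of any uniquely satisfiable formula. By Theorem \ref{VV} this contradicts Assumption \ref{as:np}.

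Fix $1/2<\alpha<1$ and $0<\eps<1-\alpha$, both rational, and put $N=n^{\lceil8/\eps\rceil}$. From a choice problem we shall build graphs by Proposition \ref{prop:circuit}, with at most $N^{1-\eps/2}$ vertices in all. We place them side by side, and add disjoint paths of two or three vertices to reach $N$ vertices. The resulting graph $G$ is spatial of range $R$ and lies in a strip of width $N^\eps$.

Let $E$ be an event that fixes $s$ in each of the constructed graphs. The laws $\Pr_\theta(\cdot\mid E)$ form an exponential family. The short paths contribute at most $13N/8$ to its Fisher information, and the rest contributes $o(N)$ by Proposition \ref{prop:circuit}(b). Pinsker's inequality gives, for large $N$,
\begin{equation}\label{tv}
\|\Pr_\theta(\cdot\mid E)-\Pr_{\theta'}(\cdot\mid E)\|_{\rm TV}\le\sqrt N\,|\theta-\theta'|,\qquad\theta,\theta'\in U.
\end{equation}

\subsection{The rate of convergence}

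\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:nonu} and \ref{as:np} hold, and put $w=N^{1-2\alpha-\eps}$. For every polynomial-time estimator $\tilde\theta$ there is a sequence of spatial graphs of range $R$, with $N\to\infty$, and of points $\vt$ with $|\vt-\tho|\le N^{-1/2}$, such that:
\begin{enumerate}
\item[(a)] for all $\theta$ with $|\theta-\vt|\le w$,
\[
cN^{2\alpha}\,\Id\preceq I(\theta)\preceq CN^{2\alpha}\,\Id,\qquad\Ex_\theta|\ths-\theta|^2\le CN^{-2\alpha};
\]
\item[(b)] $\displaystyle\Pr_\vt\Big(|\tilde\theta-\vt|\ge\frac1{40\sqrt N}\Big)\ge\frac13$.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 1: The graph. Take a choice problem. Put $K=N^\alpha$ and
\[
\vt^0=\tho,\qquad\vt^1=\tho+\frac{e_1}{20\sqrt N}.
\]
Let $\mathcal C_i$ be a circuit of size $O(n)$ with input $(b,u)$ and marked bit $b$. It accepts $(0,0)$, accepts $(1,u)$ if $u$ satisfies $\phi_i$, and accepts nothing else. A graph built from $\mathcal C_i$ by Proposition \ref{prop:circuit} is a \emph{switch of type $i$}. It is \emph{off} on the event $E_{(0,0)}$.

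Fix a large integer $k_0$. For all $i,j\in\{0,1\}$, both signs and all integers $k_0\le k\le3Kw$, take one switch of type $i$ with the field \eqref{field} constructed at $\vt^i$. The total number of vertices is $\tO(K^2wn^2)\le N^{1-\eps/2}$, as required. The computed coefficients are accurate enough for \eqref{field} with probability tending to one, and we consider only graphs for which they are.

Let $\phi_i$ be the satisfiable formula and put $\vt=\vt^i$. We show that every such pair $(G,\vt)$ with large $n$ satisfies (a), and that infinitely many satisfy (b).

Step 2: Information. Let $|\theta-\vt|\le2w$. A switch of type $1-i$ has only one accepted input, and a switch of type $i$ has two. By Proposition \ref{prop:circuit}(d),
\begin{equation}\label{info}
I(\theta)=\sum_{\text{type }i}\frac{\e^{F}}{(1+\e^{F})^2}\,\nabla F\,\nabla F^\top+O(N).
\end{equation}
In this disc $\chi=1+o(1)$, $|\varphi_j|\le(2+o(1))w$ and $\nabla F=K(\pm e_j+o(1))$. By \eqref{field}, the scalar weights in \eqref{info} have a bounded sum. For each $j$, some sign and some $k$ give $|F(\theta)|\le2k_0+O(1)$. Since $K^2/N\to\infty$, the bounds on $I$ in (a) hold throughout this disc.

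Step 3: The ML estimator. Let $|\theta-\vt|\le w$ and $Z=(t(Y)-\Ex_\theta t)/K$. For $|v|\le Kw$, Step 2 gives
\begin{equation}\label{quad}
\Ex_\theta\e^{v^\top Z}\le\e^{C|v|^2},\qquad
\ell(\theta+v/K)-\ell(\theta)\le v^\top Z-c|v|^2.
\end{equation}
By concavity, $K|\ths-\theta|\le|Z|/c$ whenever $|Z|<cKw$. Since $Kw=N^{1-\alpha-\eps}$, the complementary event has probability smaller than every power of $N$. As $\Theta$ is bounded, (a) follows.

Step 4: The reduction. Let $E$ be the event that all switches are off. At $\vt$, the fields of type $i$ equal $-k+O(1)$. By Proposition \ref{prop:circuit}(a), for large $k_0$,
\[
\Pr_\vt(E)\ge1-C\e^{-k_0}-o(1)\ge0.99.
\]
Suppose that (b) fails for all our pairs with $n$ large. Then, given $E$, the estimator is closer to $\vt^i$ than to $\vt^{1-i}$ with probability at least $0.6$.

We can sample $\Pr_{\tho}(\cdot\mid E)$ by Proposition \ref{prop:circuit}(c), without knowing $i$ or a satisfying assignment. By \eqref{tv}, this law is within $0.05$ of $\Pr_\vt(\cdot\mid E)$. Run $\tilde\theta$ on the sample and name the closer of $\vt^0$ and $\vt^1$. This solves the choice problem with probability at least $0.55-o(1)$, a contradiction. \qed
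\end{proof}

Theorem \ref{th:rate} is sharp in three respects. The order $N^{-1/2}$ in (b) is attained by the coding estimator. The exponent $\alpha$ cannot exceed $1$, because $I=O(N^2)$ on every graph. The radius $w$ is optimal up to the factor $N^\eps$, because $\int I_{00}(\theta)\,{\rm d}\theta_0\le N$.

The advantage of ML is not confined to one parameter value. Take $\alpha=3/4-\eps$. Then the disc in (a) contains the usual local neighbourhood $|\theta-\tho|\le N^{-1/2}$, which does not depend on the graph. Over this neighbourhood the maximal mean square error is $O(N^{-3/2+2\eps})$ for $\ths$ and at least $c/N$ for $\tilde\theta$.

The failure is also visible in the log-likelihood at the output, the criterion used in the simulations of \cite{MNPR}. Take $\alpha=3/4$. On the event in (b), $\tilde\theta$ lies outside the disc of radius $w$ around $\vt$. By \eqref{quad} and concavity,
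\[
\ell(\ths)-\ell(\tilde\theta)\ge cN^{1/2-2\eps}
\]
with probability at least $1/3-o(1)$.

\subsection{Asymptotic efficiency}

In Theorem \ref{th:rate} the ML estimator need not be asymptotically normal. Call a sequence of pairs $(G,\vt)$ \emph{regular} if, uniformly for $v$ in bounded sets,
\begin{equation}\label{regular}
N^{-2\alpha}I(\vt+N^{-\alpha}v)\to\Id.
\end{equation}
For such a sequence put $Z=N^{-\alpha}(t(Y)-\Ex_\vt t)$. Taylor's formula gives $\log\Ex_\vt\e^{v^\top Z}\to|v|^2/2$ and
\[
\ell(\vt+N^{-\alpha}v)-\ell(\vt)=v^\top Z-|v|^2/2+o(1).
\]
So the family is locally asymptotically normal. By concavity, $N^\alpha(\ths-\vt)\to\mathcal N(0,\Id)$ in distribution, and ML is efficient in the classical sense.

\begin{theorem}\label{th:lan}
Let Assumptions \ref{as:nonu} and \ref{as:np} hold. For every polynomial-time estimator $\tilde\theta$ and every integer $x\ge1$ there is a regular sequence $(G,\vt)$, with $G$ spatial of range $R$ and $\vt\to\tho$, along which
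\[
\Pr_\vt\big(N^\alpha|\tilde\theta-\vt|\ge x\big)\ge\frac1{100x}.
\]
In particular, no polynomial-time estimator is, along all such sequences, asymptotically normal and centred with covariance at most a fixed multiple of $I(\vt)^{-1}$.
\end{theorem}
\begin{proof}
Step 1: The graph. Take a choice problem and put
\[
d=\lceil\log\log N\rceil,\qquad r=(4xd)^2,\qquad K=2N^\alpha/\sqrt r .
\]
For $j=0,1$, let $F_j$ be the field \eqref{field} constructed at $\tho$, with sign $+$ and $k=0$. Our circuit has $2r$ marked bits, $r$ with field $F_0$ and $r$ with field $F_1$. Let $z$ be the number of ones in the second group, and put
\[
D_0(z)=d^z(d+1)^{r-z},\qquad D_1(z)=(d+1)^zd^{r-z},\qquad D_*=\min(D_0,D_1).
\]
The other inputs are an integer $a$ and an assignment $u$. The circuit accepts in two cases:
\begin{itemize}
\item $1\le a\le D_*(z)$ and $u=0$;
\item for some $i$, $D_*(z)<a\le D_i(z)$ and $u$ satisfies $\phi_i$.
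\end{itemize}
Let $\phi_i$ be the satisfiable formula. Each value of the marked bits then has exactly $D_i(z)$ accepted extensions, so $|\mathcal S|=2^r(2d+1)^r\le N$. The circuit has size $O(n)+\tO(1)$. Proposition \ref{prop:circuit} applies and gives a graph with $\tO(Kn^2)\le N^{1-\eps/2}$ vertices.

Step 2: Regularity. Under $\nu_\theta$ the marked bits are independent. Their log-odds are $F_0(\theta)$ in the first group and $F_1(\theta)-(-1)^i\log(1+1/d)$ in the second.

On the disc $|\theta-\tho|\le N^{-1/2}$, the map $(F_0,F_1)$ has Jacobian $K(\Id+o(1))$, and its value at $\tho$ is $O(1)$. Hence there are points $\vt^0,\vt^1$ within $O(1/K)$ of $\tho$ at which it equals $(0,\log(1+1/d))$ and $(0,-\log(1+1/d))$, respectively. Their difference is
\begin{equation}\label{sep}
\vt^0-\vt^1=\frac{2}{dK}(e_1+o(1))=4xN^{-\alpha}(e_1+o(1)).
\end{equation}
We can compute both points to accuracy $o(N^{-\alpha})$ by a grid search, because $F_0$ and $F_1$ can be evaluated from $p_\pm$.

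At $\vt=\vt^i$ all marked bits are fair. At distance $O(N^{-\alpha})$ from $\vt$, their log-odds are $O(r^{-1/2})=o(1)$. There Proposition \ref{prop:circuit}(d) gives
\[
I(\theta)=\tfrac14rK^2(\Id+o(1))+O(N),
\]
which is \eqref{regular}.

Step 3: The reduction. Define a law $\nu_*$ on accepted inputs as follows. Draw the marked bits uniformly, subject to $|z-r/2|\le d$. Draw $a$ uniformly from $\{1,\dots,D_*(z)\}$, and put $u=0$. This requires neither $i$ nor a satisfying assignment.

For fair bits, $z$ has standard deviation $2xd$. By the central limit theorem, the condition $|z-r/2|\le d$ has probability at least $1/(3x)$ for large $N$. Under this condition $D_i/D_*\le(1+1/d)^{2d}\le\e^2$. Therefore
\[
\nu_*(s)\le3\e^2x\,\nu_\vt(s)\le23x\,\Pr_\vt(E_s).
\]

Draw $s\sim\nu_*$, and then draw $Y$ from $\Pr_{\tho}(\cdot\mid E_s)$. By \eqref{tv}, replacing $\tho$ with $\vt$ changes this law by $O(\sqrt N/K)=o(1)$. Suppose that the inequality of the theorem fails for all our pairs with $n$ large. On the simulated sample, $N^\alpha|\tilde\theta-\vt|\ge x$ then has probability at most $0.23+o(1)$. By \eqref{sep}, naming the closer of $\vt^0$ and $\vt^1$ solves the choice problem, a contradiction.

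The last assertion follows by comparing $1/(100x)$ with a normal tail for large $x$. \qed
\end{proof}

\subsection{Conclusions}

In the uniqueness region, one round of MCML started at the coding estimate is asymptotically as good as ML. Beyond it, unless ${\rm NP}={\rm RP}$, no choice of instrumental densities, resampling or adaptation achieves this on all spatial graphs in polynomial time. Our hard graphs fit in strips of width $N^\eps$, whereas on strips of width $O(\log N)$ the likelihood can be computed exactly by transfer matrices.

The lower bounds are for data drawn from the model, but they are worst-case over graphs and over parameters near $\tho$. The range $R$ depends on $\tho$ and $\Delta$. We make no claim about the full nearest-neighbour square lattice, the curve $\kappa=1$, or attractive interactions. On regular graphs the attractive model is tractable by \cite{JS}.

\appendix
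\section{Appendix: quoted results}

The first result follows from Theorems 1.1 and 1.9 of \cite{CLVref}. The constants there are controlled by the degree, the uniqueness gap and a lower bound on conditional marginals. The spectral gap is a consequence of the modified log-Sobolev inequality.

\begin{cthm}\label{CLV}
For each compact subset of $\{\theta_1<0,\ \kappa<1\}$ there is $C$ with the following property. For every $\theta$ in this set and every graph with $N$ vertices and maximum degree at most $\Delta$, the random scan Gibbs sampler has spectral gap at least $1/(CN)$. From any start, it is within $\delta$ of $\pi_\theta$ in total variation after $CN\log(N/\delta)$ steps.
\end{cthm}

The second is the existence part of Lemma 9 of \cite{Cai}, with Definitions 6 and 7 there, for edge weights $1,\beta$ and activity $\lambda$.

\begin{cthm}\label{Gadget}
Under Assumption \ref{as:nonu} there are $0<q_-<q_+<1$ with the following property. For all $k$ and $\delta>0$ there is a graph of maximum degree at most $\Delta$, with $k$ positive and $k$ negative terminal vertices of degree less than $\Delta$, and a phase $s(y)\in\{+,-\}$, such that under $\pi_{\tho}$
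\[
\Pr(s)\ge\frac{1-\delta}2,\qquad\left|\frac{\Pr(\text{\rm terminals}=\xi\mid s)}{Q^s(\xi)}-1\right|\le\delta
\]
for both $s$ and all $\xi$. Under $Q^s$ the terminals are independent, with mean $q_s$ if positive and $q_{-s}$ if negative.
\end{cthm}

\begin{cthm}\label{VV}
{\rm(\cite{VVref})} If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable Boolean formula, then ${\rm NP}={\rm RP}$.
\end{cthm}

\end{document}
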